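# A Short Soundness Proof for Structural Invariants of Parameterized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozga, Esparza, Iosif, Sifakis and Welzel derive two WS$\kappa$S formulae, the trap invariant and the 1-invariant, from the interaction formula of a parameterized system. Their main theorem says that a safety property implied by these invariants holds in all instances of the system. We give a short, self-contained proof for the same formulae and the same systems, with any $\kappa\ge1$, multiparty rendez-vous and broadcast. We keep two conventions of the original: a component uses at most one port per interaction, and broadcasts are normalized before the 1-invariant is built. Neither can be dropped.

The proof counts the witnesses of the formulae. Two such counts give the numbers of tokens that a step takes from, and returns to, a set of places. Legality of markings and both invariants each follow from this in a few lines.

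## 1 Introduction

A parameterized system has infinitely many instances, and a safety proof must cover all of them. The problem is undecidable even for finite-state processes [1], so one looks for invariants that are cheap to obtain and often sufficient. Bozga et al. [2] obtain them by a syntactic transformation of the formula that describes the interactions. The result belongs to the decidable logic WS$\kappa$S. Soundness of the method is their Theorem 1 (for traps) and its strengthening, Theorem 2 (for traps and 1-invariants together).

The proof in [2] has several layers. Transitions of a Petri net are matched with instances of clauses, in both directions. Two further equivalences, each with a rendez-vous case and a broadcast case, lead to a characterization of the traps. Five more equivalences, one of them worked out in a long case analysis, lead to a structural criterion for 1-invariants. Three facts about nets complete the argument: 1-safety, the persistence of marked traps, and the correctness of that criterion.

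**Our Contributions.** We reprove both theorems under the two conventions named in the abstract.

1. One identity (Lemma 1) replaces the two-way correspondence, the characterization of traps and the three facts about nets. For every step $M\to M'$ and every set $W$ of places,
$$M(W)=r+n^-,\qquad M'(W)=r+n^+,$$
where $r\ge0$ and $n^-,n^+$ count witnesses of subformulae of the invariant.
2. Taking witnesses to be *pairs* of a port and a node removes the case analysis. Each uniqueness formula of [2] then just says that a set of pairs is a singleton (Lemma 2). The argument in [2] uses pairwise disjointness of the broadcast ranges, which we do not need.
3. Two small examples show that the conventions are necessary.

The proofs are in Appendices A and B and use no external result.

**Comparison to related work.** The model, the formulae, the normalization and the theorems come from [2]. A precursor [3] constructs trap invariants by operations on automata, and [4] carries the method over to recursively defined architectures. Counting the tokens that a transition moves is the classical argument behind traps and place invariants [8], and we claim no novelty for it.

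The shortest later account we know is that of Esparza, Raskin and Welzel [6, §§4–5]. Step (c) of our proof is the observation in their Proposition 4.1, and they also obtain 1-safety from token conservation, as we do in step (a). They treat a different verification condition, for $\kappa=1$: the input is a formula defining presets and postsets, and the invariants quantify over these sets. The frameworks of [5,7] go further and use constraints that are inductive by definition. In both approaches, recovering the theorems of [2] requires an extension to trees, a translation of the system, and a proof that the clause-by-clause formulae of [2] imply the new conditions. Our two lemmas do the work of that last step, after which the translation and the intermediate framework are unnecessary.

**Running Example.** A process has states *idle* (initial) and *crit*, and ports $\mathit{enter}:\mathit{idle}\to\mathit{crit}$, $\mathit{exit}:\mathit{crit}\to\mathit{idle}$ and $\mathit{stay}:\mathit{idle}\to\mathit{idle}$. The interactions are described by
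$$\big(\mathit{enter}(x)\wedge\forall y.\ y\ne x\to\mathit{stay}(y)\big)\ \vee\ \mathit{exit}(x).$$
For $u\ne v$, let $W=\{(\mathit{idle},u),(\mathit{idle},v)\}$. The first clause always gives $n^+\ge1$, and the second gives $n^-=0$. So $M(W)$ never drops to zero, and $u$ and $v$ are never critical together.

## 2 Parameterized Component-based Systems

We recall the setting of [2]. A *system* $\mathcal S$ consists of finitely many component types and an interaction formula. Type $k$ is a finite automaton with states $S^k$, initial state $s_0^k$ and ports $P^k$. Different types share no states or ports, and we put $S=\bigcup_kS^k$ and $P=\bigcup_kP^k$. Each port $p\in P^k$ labels one transition, with source $p^-\in S^k$ and target $p^+\in S^k$.

**Interaction Logic.** Fix $\kappa\ge1$. A *universe* $U$ is a finite ranked tree of arity $\kappa$. The logic IL$\kappa$ is first-order logic over $U$, with the prefix order, a unary predicate for each port, and functions $\mathrm{succ}_0,\dots,\mathrm{succ}_{\kappa-1}$. These send an inner node to its children and a leaf to the root $\epsilon$. A set $A\subseteq P\times U$ interprets the ports: $p(u)$ holds iff $(p,u)\in A$. A *guard* is a formula without ports.

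**Interaction formulae.** A *clause* is a formula
$$\gamma(\bar x)\ \wedge\ \bigwedge_{i=1}^{\ell}p_i(x_i)\ \wedge\ \bigwedge_{j=1}^{m}\forall y.\ \psi_j(\bar x,y)\to q_j(y),\tag{1}$$
where $\gamma$ and the $\psi_j$ are guards and $\bar x$ lists the free variables. The guards of [2] are conjunctions of literals, but we allow any. An interaction formula is a finite disjunction of clauses, conjoined with the following axiom.

> **One-port axiom.** If $(p,u),(q,u)\in A$ and $p,q$ belong to the same type, then $p=q$.

This is formula (4) of [2], read for distinct ports, as the text accompanying it indicates.

### 2.1 Execution Semantics

A set $A\subseteq P\times U$ is an *interaction* if it obeys the axiom and, for some clause and some values $\bar u$ of $\bar x$, is inclusion-minimal among the sets satisfying that clause. A stricter notion of minimality would only remove interactions, which does not affect the theorems. For a sign $\sigma\in\{-,+\}$, put
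$$A^\sigma=\{(p^\sigma,u)\mid(p,u)\in A\}.$$

The Petri net $\mathcal N^U_{\mathcal S}$ has places $S\times U$. Each interaction $A$ is a transition with preset $A^-$ and postset $A^+$. A *marking* is a map $M:S\times U\to\mathbb N$, and $M(W)$ denotes $\sum_{w\in W}M(w)$. A *step* $M\to M'$ chooses an interaction $A$ whose preset is fully marked, removes a token from each place of $A^-$, and adds a token to each place of $A^+$.

We identify a $\{0,1\}$-valued marking with the set of places it marks. The initial marking $M_0$ is the set of all places $(s_0^k,u)$. An *inductive invariant* is a set of markings that contains $M_0$ and is closed under steps. It therefore contains every reachable marking.

## 3 Trap Invariants

### 3.1 From Clauses to Token Counts

As in [2], WS$\kappa$S is monadic second-order logic over the same universes, except that the successor of a leaf is the leaf itself. A tuple $Y=(Y_s)_{s\in S}$ of set variables stands for the set of places $\{(s,u)\mid u\in Y_s\}$.

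The translation $\mathit{Tr}$ of a guard first names subterms by quantified variables, so that successors occur only in atoms $\mathrm{succ}_i(x)=y$. It then replaces each such atom by
$$(\neg\max(x)\wedge\mathrm{succ}_i(x)=y)\vee(\max(x)\wedge y=\epsilon),$$
where $\max(x)$ says that $x$ is a leaf. The first operation preserves meaning because successors are total functions. The second spells out the IL$\kappa$ successor. Hence a guard and its translation hold for the same nodes.

For a clause (1) and a sign $\sigma$, define
$$\rho_i^\sigma=Y_{p_i^\sigma}(x_i),\qquad\beta_j^\sigma(y)=\mathit{Tr}(\psi_j)(\bar x,y)\wedge Y_{q_j^\sigma}(y),$$
$$\mathit{some}^\sigma=\bigvee_i\rho_i^\sigma\ \vee\ \bigvee_j\exists y.\ \beta_j^\sigma(y).$$
In [2], $\mathit{some}^-$ and $\mathit{some}^+$ are called *intersects-pre* and *intersects-post*. Given values $\bar u$ for $\bar x$ and $W$ for $Y$, we collect their witnesses:
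$$R^\sigma=\{(p_i,u_i)\mid\rho_i^\sigma\text{ holds}\},\qquad B^\sigma=\{(q_j,v)\mid\beta_j^\sigma(v)\text{ holds}\},\qquad n^\sigma=|R^\sigma\cup B^\sigma|.$$
By definition, $\mathit{some}^\sigma$ holds iff $n^\sigma\ge1$.

**Lemma 1.** *For every step $M\to M'$ and every set $W$ of places, there are a clause, values $\bar u$ satisfying its translated guard $\mathit{Tr}(\gamma)$, and $r\in\mathbb N$ such that*
$$M(W)=r+n^-\qquad\text{and}\qquad M'(W)=r+n^+.\tag{2}$$

### 3.2 The Parameterized Trap Invariant

The formulae of [2] are as follows, with $\mathfrak C$ ranging over the clauses.
$$\begin{aligned}
\textit{marking}(X)&=\forall x.\ \bigwedge_k\bigvee_{s\in S^k}\Big(X_s(x)\wedge\bigwedge_{s'\in S^k\setminus\{s\}}\neg X_{s'}(x)\Big)\\
\textit{trap-pred}(Y)&=\bigwedge_{\mathfrak C}\forall\bar x.\ \big(\mathit{Tr}(\gamma)\wedge\mathit{some}^-\big)\to\mathit{some}^+\\
\textit{trap-invariant}(X)&=\forall Y.\ \Big(\textit{trap-pred}(Y)\wedge\exists x.\bigvee_kY_{s_0^k}(x)\Big)\to\exists x.\bigvee_{s\in S}\big(X_s(x)\wedge Y_s(x)\big)
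\end{aligned}$$

**Theorem 1** (cf. [2, Theorem 1]). *Let $\mathcal S$ be a system, with the one-port axiom. For every universe $U$, the conjunction of marking and trap-invariant defines an inductive invariant of $\mathcal N^U_{\mathcal S}$. Consequently, if $\varphi(X)$ is a WS$\kappa$S formula and*
$$\exists X.\ \textit{marking}(X)\wedge\textit{trap-invariant}(X)\wedge\neg\varphi(X)\tag{3}$$
*is unsatisfiable, then all reachable markings of all nets $\mathcal N^U_{\mathcal S}$ satisfy $\varphi$.*

**Example 1.** The axiom is needed. Take one type with initial state $a$ and ports $p:a\to b$ and $q:a\to c$, and the clause $x_1=x_2\wedge p(x_1)\wedge q(x_2)$. Without the axiom, one step marks both $(b,u)$ and $(c,u)$, so the theorem fails for $\varphi=\textit{marking}$.

With the axiom, this net has no transitions. Thus $\{(a,u)\}$ is a trap, yet it violates *trap-pred*. So the exact characterization of traps in [2, Lemma 2] can fail when the axiom rules out an instance of a clause. Our proof covers such systems, because it only passes from steps to clauses.

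## 4 Refining Trap Invariants

The trap invariant says that certain sets of places hold at least one token. The refinement in [2] says that certain sets hold exactly one.

### 4.1 One Invariants

Call a clause *normalized* if

* **(N1)** the ports $q_1,\dots,q_m$ are distinct, and
* **(N2)** $\psi_j$ implies $y\ne x_i$ whenever $q_j=p_i$.

To obtain (N1), merge broadcasts to the same port by taking the disjunction of their guards. To obtain (N2), add the conjunct $y\ne x_i$ to $\psi_j$. This omits only the requirement $p_i(x_i)$, which the clause already contains. Both operations give an equivalent clause, so every system can be normalized without changing its nets. This preprocessing is prescribed in the proof of [2, Lemma 4].

For a finite family of formulae $\theta_k(y)$, let
$$\mathit{unique}(\theta)=\exists z.\ \Big[\bigvee_k\Big(\theta_k(z)\wedge\bigwedge_{o\ne k}\neg\theta_o(z)\Big)\Big]\wedge\forall y.\ \Big[\Big(\bigvee_k\theta_k(y)\Big)\to y=z\Big].$$
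The formula $\textit{unique-init}(Y)$ is the instance with $\theta_k(y)=Y_{s_0^k}(y)$, indexed by types. The formula $\textit{unique-intersection}(X,Y)$ is the instance with $\theta_s(y)=X_s(y)\wedge Y_s(y)$, indexed by states.

For a clause and a sign, let
$$\begin{aligned}
\mathit{one}_R^\sigma&=\bigvee_i\Big(\rho_i^\sigma\wedge\bigwedge_{o:\,p_o\ne p_i}\neg\rho_o^\sigma\wedge\bigwedge_{o:\,p_o=p_i}(\rho_o^\sigma\to x_o=x_i)\Big)\\
\mathit{one}_B^\sigma&=\bigvee_j\exists z.\ \Big(\beta_j^\sigma(z)\wedge\forall y.\ \Big[\bigwedge_{o\ne j}\neg\beta_o^\sigma(y)\wedge(\beta_j^\sigma(y)\to y=z)\Big]\Big)\\
\mathit{one}^\sigma&=\Big(\mathit{one}_R^\sigma\wedge\forall y.\bigwedge_j\neg\beta_j^\sigma(y)\Big)\vee\Big(\mathit{one}_B^\sigma\wedge\bigwedge_i\neg\rho_i^\sigma\Big).
\end{aligned}$$
These are the formulae from the appendix of [2], with omitted arguments, indices and occurrences of $\mathit{Tr}$ restored. There $\mathit{one}^-$ and $\mathit{one}^+$ are called *uniquepre* and *uniquepost*.

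**Lemma 2.**

1. *The formula $\mathit{unique}(\theta)$ holds iff $\{(k,v)\mid\theta_k(v)\text{ holds}\}$ is a singleton.*
2. *For a normalized clause, $\mathit{one}^\sigma$ holds iff $n^\sigma=1$.*

The formula $\textit{1-pred}(Y)$ is the conjunction of $\textit{unique-init}(Y)$ and, for each clause after normalization,
$$\forall\bar x.\ \mathit{Tr}(\gamma)\to\big[(\neg\mathit{some}^-\wedge\neg\mathit{some}^+)\vee(\mathit{one}^-\wedge\mathit{one}^+)\vee(\mathit{some}^-\wedge\neg\mathit{one}^-)\big].\tag{4}$$
Finally,
$$\textit{1-invariant}(X)=\forall Y.\ \textit{1-pred}(Y)\to\textit{unique-intersection}(X,Y).$$

**Theorem 2** (cf. [2, Theorem 2]). *Let $\mathcal S$ be a system, with the one-port axiom, and let 1-invariant be built from its clauses after normalization. For every universe $U$, the conjunction of marking, 1-invariant and trap-invariant defines an inductive invariant of $\mathcal N^U_{\mathcal S}$. Consequently, if $\varphi(X)$ is a WS$\kappa$S formula and*
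$$\exists X.\ \textit{marking}(X)\wedge\textit{1-invariant}(X)\wedge\textit{trap-invariant}(X)\wedge\neg\varphi(X)\tag{5}$$
*is unsatisfiable, then all reachable markings of all nets $\mathcal N^U_{\mathcal S}$ satisfy $\varphi$.*

**Example 2.** Normalization must be carried out before (4) is formed. Take one type with initial state $a$ and port $p:a\to b$, and form (4) directly from the clause $p(x)\wedge\forall y.\ y=x\to p(y)$. Let $W=\{(a,u)\}$.

For $x=u$, both $R^-$ and $B^-$ are nonempty, so $\mathit{one}^-$ fails and the third disjunct of (4) holds. For $x\ne u$, the first disjunct holds. Thus every such $W$ satisfies *1-pred*, and *1-invariant* implies $\forall x.\ X_a(x)$. This property is false after one step.

## 5 Conclusions

With the one-port axiom and normalized broadcasts, soundness of the method of [2] reduces to identity (2). The identity also explains the shape of the formulae. For $L\subseteq\mathbb N$, require that $r+n^-\in L$ imply $r+n^+\in L$ for every $r\in\mathbb N$. For $L=\{1,2,\dots\}$ this is exactly the implication in *trap-pred*, and for $L=\{1\}$ it is exactly the three-way disjunction in (4).

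## A Proofs from Section 3

**Proof of Lemma 1.** The step fires an interaction $A$, which is minimal for some clause and some values $\bar u$. In particular $\gamma(\bar u)$ holds, and hence so does its translation. Guards mention no ports, so the sets satisfying the clause at $\bar u$ are the supersets of
$$\{(p_i,u_i)\mid1\le i\le\ell\}\ \cup\ \{(q_j,v)\mid1\le j\le m,\ \psi_j(\bar u,v)\text{ holds}\}.$$
By minimality, $A$ is this set. Therefore
$$R^\sigma\cup B^\sigma=\{(p,v)\in A\mid(p^\sigma,v)\in W\}.$$
The map $(p,v)\mapsto(p^\sigma,v)$ is injective on $A$ by the one-port axiom, since $p^\sigma$ determines the type of $p$. Hence $n^\sigma=|A^\sigma\cap W|$. Now (2) holds with $r$ the number of tokens left in $W$ after those of $A^-$ are removed. ∎

**Proof of Theorem 1.** Fix $U$. We express each conjunct by conditions on numbers $M(W)$ and show that each condition holds at $M_0$ and survives a step $M\to M'$. The numbers $r,n^-,n^+$ are those given by Lemma 1.

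**(a)** A marking $M$ is a set of places satisfying *marking* iff $M(W)=1$ for every $W$ of the form $S^k\times\{u\}$. This holds at $M_0$. The source and target of a port belong to the same type, so for such a $W$ the sets $R^\sigma$ and $B^\sigma$ do not depend on $\sigma$. Thus $n^-=n^+$, and (2) gives $M'(W)=M(W)$.

**(b)** A set of places $M$ satisfies *trap-invariant* iff $M(W)\ge1$ for every $W$ that satisfies *trap-pred* and has $M_0(W)\ge1$. This holds at $M_0$. If $M(W)=r+n^-\ge1$, then $r\ge1$ or $n^-\ge1$. In the latter case *trap-pred* gives $n^+\ge1$. Either way, $M'(W)=r+n^+\ge1$.

So the conjunction defines an inductive invariant. A reachable marking violating $\varphi$ would therefore be a witness for (3). ∎

## B Proofs from Section 4

**Proof of Lemma 2.** A set is a singleton iff one can pick a member and exclude all others.

(1) The formula $\mathit{unique}(\theta)$ picks a member $(k,z)$. It excludes the other members with node $z$, and then the members with a different node.

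(2) The formula $\mathit{one}_R^\sigma$ picks $(p_i,u_i)\in R^\sigma$. It excludes the members with a different port, and then those with the same port and a different node. The formula $\mathit{one}_B^\sigma$ does the same for $(q_j,z)\in B^\sigma$, because by (N1) $o\ne j$ means $q_o\ne q_j$. Hence $\mathit{one}^\sigma$ says that $(|R^\sigma|,|B^\sigma|)$ is $(1,0)$ or $(0,1)$. The two sets are disjoint by (N2), so this is equivalent to $n^\sigma=1$. ∎

**Proof of Theorem 2.** Fix $U$. Steps (a) and (b) handle *marking* and *trap-invariant*. The normalized clauses define the same net, so Lemma 1 applies to them too.

**(c)** By Lemma 2(1), a set of places $M$ satisfies *1-invariant* iff $M(W)=1$ for every $W$ satisfying *1-pred*, and every such $W$ has $M_0(W)=1$. Let $M\to M'$ be a step with $M(W)=1$. By Lemma 2(2), the three disjuncts of (4) say, respectively,
$$n^-=n^+=0,\qquad n^-=n^+=1,\qquad n^-\ge2.$$
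The last is impossible, because $r+n^-=1$. Hence $n^-=n^+$, and (2) gives $M'(W)=1$.

So the conjunction of all three formulae defines an inductive invariant. A reachable marking violating $\varphi$ would therefore be a witness for (5). ∎
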